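# Penalized Factorization of Feature Tracks: A Quasi-polynomial Approximation Scheme, and Hardness without Penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how closely the global optimum of missing data factorization can be approached when each column is observed on one interval of rows, as a tracked feature is in a video. Consider polynomially bounded integer data, an $l_p$ loss, and an $l_q$ penalization of both factors with at least inverse-polynomial weight, where $p,q>0$ are fixed. For every fixed rank and $\epsilon>0$, we find factors of that rank with cost at most $1+\epsilon$ times the global minimum, in deterministic quasi-polynomial time. No noise model, incoherence or initialization is assumed. When cameras and points come from finite lists of rational vectors, the algorithm also handles arbitrary nonnegative penalizations of each camera and point, the usual robust losses, and perspective bundle adjustment with bounded depth ratio.

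We also prove two lower bounds. Without penalization or bounds on the factors, there are constants $r$ and $\epsilon_0>0$ such that the rank-$r$ optimum is NP-hard to approximate within $1+\epsilon_0$, for every $0<p\le2$. For finite lists and the truncated quadratic loss, the Exponential Time Hypothesis excludes polynomial time even for a factor of two.

**Keywords:** Approximation scheme, bundle adjustment, $l_p$ loss function, missing data, monotone expander, penalization, structure from motion

## 1. Introduction

### 1.1 Factorization of Tracks Is a Central Problem

In structure from motion, rows correspond to frames and columns to scene points. A tracker follows point $j$ from its appearance until it is lost. Thus column $j$ of $Y\in\mathbb R^{m\times n}$ is observed on a nonempty interval $I_j\subseteq\{1,\dots,m\}$, which we call its *track*. Tracks may nest and cross arbitrarily. The reconstruction minimizes

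$$\psi(U,V)=\sum_{j=1}^n\sum_{i\in I_j}|Y_{ij}-\langle u_i,v_j\rangle|^p+\lambda\left(\|U\|_q^q+\|V\|_q^q\right),\tag{1}$$

where $u_i,v_j\in\mathbb R^r$ are the rows of $U,V$ and the norms are entrywise.

### 1.2 Why a Global Guarantee

Zhou and Cheng treat a version of Equation (1), in which only $V$ is penalized, as the featured application of their generic iterative procedure. They report the best of 50 random starts and compare it with the best of 1000 runs of Buchanan and Fitzgibbon (2005). They also observe that simple penalizations improve the reconstructions.

This leaves two questions. Can an algorithm be guaranteed to come near the global optimum on arbitrary tracks with arbitrary outliers? Does penalization make the problem itself easier, or does it only help particular local methods?

### 1.3 Proposed Approach

We transfer the optimization over the points to an optimization over a few *keyframes*. Given the optimal cameras, the loss of a point can be replaced by a weighted sum over sampled frames. We coordinate the samples so that all tracks passing through one frame together use only polylogarithmically many keyframes. A shortest path computation then searches all such keyframe systems and evaluates each by its true cost.

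The number of keyframes depends on the logarithm of the range of magnitudes in the factors. Penalization keeps this range polynomial. Without it, exponentially large factors can encode a hard independent set problem.

### 1.4 Summary of Contributions and Organization

- **Penalized factorization.** For fixed $p,q>0$, integer data bounded by $B\ge2$, and $\lambda\ge1/B$, we minimize Equation (1) over all real factors within $1+\epsilon$ in time $\exp((r/\epsilon)^{O(1)}\log^4(mnB))$ (Corollary 1).
- **Robust losses and perspective cameras.** The underlying result, Theorem 1, applies to finite lists of candidates and losses of polynomial growth. It includes bundle adjustment when the possible depths of each point have bounded ratio (Corollary 2).
- **Penalization changes the complexity.** For $\lambda=0$, $0<p\le2$, and some constant rank, approximation within some constant factor is NP-hard (Theorem 2).
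- **Quasi-polynomial time is needed in Theorem 1**, already for the truncated quadratic loss at rank seven, under the Exponential Time Hypothesis (Theorem 3).

Section 2 reviews related work. Section 3 derives the algorithm, Section 4 proves the lower bounds, and Section 5 gives the applications. Section 6 discusses what remains open.

## 2. Related Work

Factorization methods for structure from motion begin with Tomasi and Kanade (1992). The standard methods for missing data are local (Wiberg, 1976; Buchanan and Fitzgibbon, 2005; Eriksson and van den Hengel, 2010). For arbitrary patterns, Gillis and Glineur (2011) prove NP-hardness at rank one and point out that the infimum need not be attained.

Approximation schemes at fixed rank are known for complete matrices, for $0<p<2$ (Ban et al., 2019) and for even $p$ (Anderson et al., 2026). Razenshteyn et al. (2016) obtain relative error for least squares when the mask has low rank or few distinct columns. A mask of tracks can have full rank. Musco et al. (2021) treat monotone patterns, a special case of tracks, with increased rank and additive error. To our knowledge, no published scheme gives relative error at the prescribed rank for arbitrary tracks, even for least squares.

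Our algorithm builds on exhaustive sampling (Arora et al., 1999) and sensitivity sampling (Langberg and Schulman, 2010), including its online and sliding window forms (Cohen et al., 2016; Braverman et al., 2020). The layering in Lemma 1 follows Varadarajan and Xiao (2012) and Russo and Van Roy (2013). Estimating differences of losses, so that the sampling can ignore the data, comes from active regression (Chen and Dereziński, 2021; Musco et al., 2022). Our addition is one system of samples that serves all tracks consistently and is small at every frame.

Theorem 2 uses the monotone expanders of Bourgain and Yehudayoff (2013) in the replacement construction of Dvir and Wigderson (2010). It also uses standard Reed–Muller decoding and proof composition, and a graph in the style of Feige et al. (1996). The additional steps are a proof system whose queries are translations, and its realization by tracks. Theorem 3 adapts the grid tiling method of Marx (2007).

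## 3. Theoretical Derivations of the Keyframe Procedure

We first bound the sensitivities of the frames, then construct the surrogates, and finally give the algorithm.

### 3.1 Notations and Preliminary

Camera $u_i$ is chosen from a finite list $\mathcal U_i$ and point $v_j$ from a finite list $\mathcal V_j$. The predicted measurement is a vector $\pi(u_i,v_j)$. We minimize

$$\psi(U,V)=\sum_j\sum_{i\in I_j}\ell_{ij}(u_i,v_j)+\sum_if_i(u_i)+\sum_jg_j(v_j),\tag{2}$$

where $\ell_{ij}(u,v)=\rho(\|Y_{ij}-\pi(u,v)\|)$ and the penalizations $f_i,g_j\ge0$ are arbitrary. Arithmetic and evaluations of these functions have unit cost. We take $0<\epsilon\le1$ and make three assumptions.

**(A1)** The loss $\rho$ is nondecreasing, $\rho(0)=0$, and $\rho(t)/t^\gamma$ is nonincreasing on $t>0$ for a fixed $\gamma\ge1$.

**(A2)** Each camera $u$ has a rational matrix $A(u)$ with $d$ columns. For some $\kappa\ge1$, every $j$ and all $v,v'\in\mathcal V_j$, there is $x\in\mathbb R^d$ with

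$$\|A(u)x\|_\infty\le\|\pi(u,v)-\pi(u,v')\|\le\kappa\|A(u)x\|_\infty\qquad(i\in I_j,\ u\in\mathcal U_i).$$

**(A3)** The number $N\ge2$ bounds $m,n,d$, the list sizes, and the absolute values of all numerators and denominators in the matrices $A(u)$.

Assumption (A1) covers every $l_p$ loss, the outlier count, and the Huber, Cauchy, Tukey and truncated quadratic losses. For $\pi(u,v)=\langle u,v\rangle$ and rational cameras, (A2) holds with $A(u)=u^T$, $x=v-v'$, $d=r$ and $\kappa=1$.

By (A1), $\rho(ct)\le c^\gamma\rho(t)$ for $c\ge1$. Also $\rho^{1/\gamma}$ is subadditive, so $\rho(\|y-z\|)^{1/\gamma}$ satisfies the triangle inequality. For $0<\theta\le1$ put $C_\theta=(3\gamma/\theta)^\gamma$. Distinguishing whether $b\le\theta a/(2\gamma)$ gives $(a+b)^\gamma\le(1+\theta)a^\gamma+C_\theta b^\gamma$ for $a,b\ge0$. Hence the numbers $\ell=\rho(\|y-z\|)$, $R=\rho(\|y-z^*\|)$ and $D=\rho(\|z-z^*\|)$ satisfy

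$$|\ell-R|\le\theta R+C_\theta D,\qquad D\le2^{\gamma-1}(\ell+R).\tag{3}$$

For the analysis, fix a minimizer $(U^*,V^*)$ with value $\psi^*$, and put $A_i=A(u_i^*)$. We write $[i,c]$ for the frames between $i$ and $c$ inclusive, in either order.

### 3.2 Sensitivities along a Video

For an interval $J\ni i$, define

$$s_J(i)=\sup_x\frac{\rho(\|A_ix\|_\infty)}{\sum_{t\in J}\rho(\|A_tx\|_\infty)},$$

with $0/0=0$. Enlarging $J$ cannot increase $s_J(i)$.

**Lemma 1** *Let $S=4d^3(2d)^\gamma(\log_2N)(1+\ln N)$. For every frame $c$,*

$$\sum_i s_{[i,c]}(i)\le2S.$$

Proof: By symmetry it suffices to bound the sum over $i\ge c$ by $S$. Say that a set $L$ of frames *dominates* $i$ if

$$\|A_ix\|_\infty\le2d\max_{t\in L}\|A_tx\|_\infty\quad\text{for all }x,$$

where an empty maximum is zero. Start with empty layers $L_1,L_2,\dots$. Process $i=c,c+1,\dots$, skipping zero matrices, and put $i$ in the first layer that does not dominate it.

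Suppose $i$ enters $L_l$. For every $x$, each earlier layer contains a frame $t\in[c,i]$ with $\rho(\|A_tx\|_\infty)\ge(2d)^{-\gamma}\rho(\|A_ix\|_\infty)$. Counting $i$ itself, we get $s_{[i,c]}(i)\le(2d)^\gamma/l$.

To bound the size of a layer, stack its matrices. Let the rank be $k$, and choose $k$ rows containing a $k\times k$ minor of largest absolute value. If every row of $A_i$ is a combination of these rows with coefficients in $[-2,2]$, the layer dominates $i$. Thus every insertion either raises the rank or, by Cramer's rule, more than doubles the largest minor.

A nonzero minor has absolute value between $N^{-d^2}$ and $N^{2d}$. So a layer has at most $4d^3\log_2N$ members. Summing $(2d)^\gamma/l$ over all members of all layers proves the bound. ■

### 3.3 Keyframe Surrogates

Put $k_*=\lceil\log_2m\rceil$.

**Definition 1** *A record is a tuple $(i,u,W,\omega)$, where $u\in\mathcal U_i$, the window $W$ is an interval containing $i$, and $\omega\in\{\pm2^k:0\le k\le k_*\}$. A keyframe system is a set of records. Its width is the largest number of its records whose windows contain a common frame.*

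A keyframe system gives point $j$ the surrogate

$$G_j(v)=g_j(v)+\sum_{(i,u,W,\omega):\ i\in I_j\subseteq W}\omega\,\ell_{ij}(u,v).\tag{4}$$

Let $\hat v_j$ minimize $G_j$ over $\mathcal V_j$, with ties broken by the order of the list. Set

$$\theta=\frac{\epsilon}{2^{\gamma+3}},\qquad K=3\kappa^\gamma\Big(\frac{C_\theta}{\theta}\Big)^2\ln(8N^2),\qquad M=\lceil3(8KS+2+\ln 4N)\rceil.$$

**Lemma 2** *Some keyframe system of width at most $M$ satisfies $\psi(U^*,\hat V)\le(1+\epsilon)\psi^*$.*

Proof: We construct a random system, bound its width, bound its estimation error, and then compare costs.

Step 1: Define nested windows

$$W_{i,k}=\{c:s_{[i,c]}(i)>2^{-k-1}/K\}\quad(0\le k<k_*),\qquad W_{i,k_*}=\{1,\dots,m\}.$$

Each is empty or is an interval containing $i$. Draw independent levels $h_i\in\{0,\dots,k_*\}$ with $\Pr(h_i\ge k)=2^{-k}$. For every $k\le h_i$ with $W_{i,k}\ne\emptyset$, include the record $(i,u_i^*,W_{i,k},\omega)$. Take $\omega=2^k$ if $k=h_i$ and $\omega=-2^k$ otherwise.

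For $i\in I_j$, let $k_{ij}$ be the least $k$ with $I_j\subseteq W_{i,k}$. The signed weights telescope, so

$$G_j(v)=g_j(v)+\sum_{i\in I_j}w_{ij}\ell_{ij}(u_i^*,v),\qquad w_{ij}=2^{k_{ij}}\mathbf 1[h_i\ge k_{ij}].$$

For fixed $j$ these weights are independent with mean one. If $k_{ij}=0$, then $w_{ij}=1$. Otherwise some $c\in I_j$ lies outside $W_{i,k_{ij}-1}$, and therefore

$$2^{k_{ij}}s_{I_j}(i)\le2^{k_{ij}}s_{[i,c]}(i)\le1/K.\tag{5}$$

Step 2: Fix a frame $c$, and let $k(i)$ be the least $k$ with $c\in W_{i,k}$. Then $2^{-k(i)}\le2Ks_{[i,c]}(i)+1/m$. Lemma 1 gives $\sum_i2^{-k(i)}\le4KS+1$.

Frame $i$ supplies $Z_i=\max\{h_i-k(i)+1,0\}$ records whose windows contain $c$. Since $\Pr(Z_i\ge z)\le2^{1-z-k(i)}$ for $z\ge1$, we have $\mathbb E(3/2)^{Z_i}\le1+2\cdot2^{-k(i)}$. By independence,

$$\mathbb E(3/2)^{\sum_iZ_i}\le e^{8KS+2}.$$

Markov's inequality and a union bound over $c$ show that the width exceeds $M$ with probability at most $1/4$.

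Step 3: Put

$$R_{ij}=\ell_{ij}(u_i^*,v_j^*),\qquad\phi_{ij}(v)=\ell_{ij}(u_i^*,v)-R_{ij},$$

$$D_{ij}(v)=\rho(\|\pi(u_i^*,v)-\pi(u_i^*,v_j^*)\|),\qquad D_j(v)=\sum_{i\in I_j}D_{ij}(v).$$

Let $\phi'_{ij}$ be $\phi_{ij}$ clipped to $[-C_\theta D_{ij},C_\theta D_{ij}]$. Equation (3) gives $|\phi_{ij}-\phi'_{ij}|\le\theta R_{ij}$. Assumptions (A1) and (A2) give $D_{ij}\le\kappa^\gamma s_{I_j}(i)D_j$.

Fix $j$ and $v$. By Equation (5), the independent centered variables $(w_{ij}-1)\phi'_{ij}$ are bounded in absolute value by $C_\theta\kappa^\gamma D_j/K$. Their total variance is at most $C_\theta^2\kappa^\gamma D_j^2/K$. Bernstein's inequality shows that

$$\Big|\sum_{i\in I_j}(w_{ij}-1)\phi'_{ij}(v)\Big|\le\theta D_j(v)\tag{6}$$

fails with probability at most $2\exp(-K\theta^2/(3C_\theta^2\kappa^\gamma))=1/(4N^2)$. There are at most $N^2$ pairs $(j,v)$. Also, by Markov's inequality,

$$\sum_j\sum_{i\in I_j}w_{ij}R_{ij}\le4\psi^*\tag{7}$$

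fails with probability at most $1/4$. Hence some outcome has width at most $M$ and satisfies Equation (7) and every instance of Equation (6). Fix it.

Step 4: Since $G_j(\hat v_j)\le G_j(v_j^*)$,

$$g_j(\hat v_j)-g_j(v_j^*)+\sum_{i\in I_j}\phi_{ij}(\hat v_j)\le\sum_{i\in I_j}(1-w_{ij})\phi_{ij}(\hat v_j)\le\theta D_j(\hat v_j)+\theta\sum_{i\in I_j}(1+w_{ij})R_{ij}.$$

Summing over $j$ and using Equations (3) and (7), we obtain

$$\psi(U^*,\hat V)-\psi^*\le2^{\gamma-1}\theta\big(\psi(U^*,\hat V)+\psi^*\big)+5\theta\psi^*.$$

Thus $(1-\epsilon/16)\psi(U^*,\hat V)\le(1+6\epsilon/16)\psi^*$, which implies the claim. ■

### 3.4 Optimization Transfer and Global Guarantee

A track through frame $c$ uses only records whose windows contain $c$. These records therefore determine $\hat v_j$ for every point seen in that frame.

**Algorithm 1** The Keyframe Procedure for Equation (2)

**Input:** Data, tracks, lists, penalizations, and the parameters $\epsilon,\gamma,d,\kappa,N$.

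1. For each frame $c$, create a node for every set of at most $M$ records whose windows contain $c$.
2. Join a node at $c$ to a node at $c+1$ if they agree on the records whose windows contain both frames.
3. At each node for frame $c$, compute $\hat v_j$ from Equation (4) for all $I_j\ni c$. Give the node the cost
$$\min_{u\in\mathcal U_c}\Big\{f_c(u)+\sum_{j:\,c\in I_j}\ell_{cj}(u,\hat v_j)\Big\}+\sum_{j:\,\min I_j=c}g_j(\hat v_j).$$
4. Find a cheapest path through frames $1,\dots,m$. Return its points and its minimizing cameras.

**Theorem 1** *Suppose each $I_j$ is an interval and (A1)–(A3) hold. Algorithm 1 is deterministic and returns a solution of Equation (2) with cost at most $(1+\epsilon)\psi^*$. Its running time is*

$$\exp\big((d\kappa/\epsilon)^{O(1)}\log^4N\big),$$

*with constants depending only on $\gamma$.*

Proof: Windows are intervals, so a record present at one node of a path is present throughout its window. Paths therefore correspond exactly to keyframe systems of width at most $M$. All nodes of a path along $I_j$ compute the same $\hat v_j$, so the cost of the path is $\min_U\psi(U,\hat V)$. Lemma 2 gives a path of cost at most $(1+\epsilon)\psi^*$.

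There are $N^{O(1)}$ possible records. The computation takes time $N^{O(M)}$, and $M$ is $\log^3N$ times a polynomial in $d$, $\kappa$ and $1/\epsilon$. ■

**Remark (broken tracks):** The result fails if each track may be interrupted once, unless NP has quasi-polynomial algorithms. Given a graph, use a row for each vertex. For each edge use a column observed only at its two ends, with data $1$ and $0$. If every list consists of the three unit vectors of $\mathbb R^3$, the optimum is zero exactly when the graph is 3-colorable.

## 4. Monotone Graphs, Unbounded Factors, and Hardness

This section proves the two lower bounds. Auxiliary symbols are local to each proof, and $\alpha(G)$ denotes the independence number of a graph $G$.

### 4.1 Independent Sets in Monotone Graphs

**Definition 2** *A graph with ordered vertices is $d$-monotone if its edges can be oriented and divided into $d$ classes, each the graph of a strictly increasing partial map.*

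We use three published results.

**(F1)** For some $c_1>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $c_1$ fraction of the clauses (Arora et al., 1998).

**(F2)** For each fixed $\delta>0$, a Boolean circuit can be converted in polynomial time into a list of tests. Each test reads $O(1)$ prescribed bits of a string $(w,w')$, where $w$ is an input to the circuit. If $w$ is accepted, some $w'$ passes all tests. If $w$ has relative distance at least $\delta$ from all accepted inputs, every $w'$ fails at least half of them (Ben-Sasson et al., 2006; Dinur and Reingold, 2006).

**(F3)** There are constants $d_1$ and $c_2>0$ such that, for every $h$, one can construct in time polynomial in $h$ strictly increasing partial maps $\sigma_1,\dots,\sigma_{d_1}$ of $\{1,\dots,h\}$ with $|\bigcup_l\sigma_l(A)|\ge(1+c_2)|A|$ whenever $|A|\le h/2$ (Bourgain and Yehudayoff, 2013). Bounded values of $h$ are covered by one-point maps.

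**Lemma 3** *There are constants $d_0$ and $c_0>0$ for which the following is NP-hard. Given an integer $a_0$ and a $d_0$-monotone graph $G$ without isolated vertices, together with its order and edge classes, distinguish $\alpha(G)\ge a_0$ from $\alpha(G)\le a_0-c_0|V(G)|$.*

Proof: We first build a constraint system whose queries are translations, because translations preserve lexicographic order. We then bound its degrees and convert it to a graph.

Step 1 (a code read by translations): Fix integers $t,\Delta$ and a prime $b$ with $2\Delta<b\le4\Delta$. Let $Z$ be the set of nonnegative integer $t$-vectors with sum $\Delta$. For $a:Z\to\mathbb F_b$, define over $\mathbb F_b$

$$\Pi_a(x)=\sum_{z\in Z}a(z)\prod_{i=1}^t\frac1{z_i!}\prod_{l=0}^{z_i-1}\Big(x_i-\frac l\Delta\sum_hx_h\Big).$$

This polynomial is homogeneous of degree $\Delta$, and $\Pi_a(z)=a(z)$ on $Z$. Hence, for every $x$, the coefficient of $s^\Delta$ in $\Pi_a(x+sz)$ is $a(z)$. We can thus *read* $a(z)$ by interpolating the values at the integer points $x+sz$, $0\le s<b$. The same reading rule can be applied to any table of values.

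Take base points $x$ in $X_0=\{0,\dots,tb\Delta-1\}^t$. All queried points lie in $X=\{0,\dots,(t+1)b\Delta-1\}^t$, and $|X|\le3|X_0|$.

Step 2 (the constraints): Take a formula from (F1) with $k$ variables, where $k$ is large. Use Step 1 with

$$t=1+\lceil\log k/\log\log k\rceil,\qquad\Delta=\lceil t\log k\rceil.$$

Then $|Z|=\binom{\Delta+t-1}{t-1}\ge k$ and $|X|=k^{O(1)}$. Identify the variables with distinct elements of $Z$.

Encode the elements of $\mathbb F_b$ by a binary Hadamard code of length less than $2b$, with positions indexed by $\beta$. A *line word* is the encoded list of the $b$ values of a polynomial of degree at most $\Delta$. Its truth value records whether the coefficient of degree $\Delta$ is nonzero. Distinct line words have relative distance at least $1/4$.

For each clause $C$, a circuit of polylogarithmic size accepts the triples of line words whose truth values satisfy $C$. Apply (F2) with $\delta=1/48$. There are only eight such circuits, so by repetition and padding they have the same number of tests, indexed by $\tau$. Their strings $(w,w')$ have a common length at most $\log^ck$, for an absolute integer $c$.

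Use Step 1 a second time, with $t'=\lceil\sqrt{\log k}\rceil$ and $\Delta'=2c+1$. Then $b'=O(1)$, $|Z'|\ge\log^ck$ and $|X'|\le k$. Identify the positions of $(w,w')$ with elements of $Z'$.

The unknowns are two tables,

$$F(\beta;x,x')\in\{0,1\},\qquad T(C;x,x')\in\mathbb F_{b'},\qquad(x,x')\in X\times X'.$$

At a base point $(x,x')\in X_0\times X_0'$, reading $T(C;x,\cdot)$ from $x'$ produces a string $(w,w')$, where a nonzero symbol counts as the bit one. Each bit requires $b'$ queries.

A *label* is $\xi=(C,\iota,\beta,\tau)$, with $\iota=(l,s)\in\{1,2,3\}\times\{0,\dots,b-1\}$. For each label and base point, one constraint requires both of the following:

- the string read from $T(C;x,\cdot)$ passes test $\tau$;
- its input bit $(l,s,\beta)$ equals $F(\beta;x+sz,x')$, where $z$ is the $l$-th variable of $C$.

Each constraint makes $O(1)$ queries. Each query is at $(x,x')$ plus a vector depending only on the label.

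If $a$ satisfies the formula, let $F(\cdot;x,x')$ encode $\Pi_a(x)$. Let $T(C;x,\cdot)$ encode the three resulting line words and their auxiliary string. All constraints then hold.

In the negative case, fix any tables and any base point. Give each variable $z$ the truth value of a line word nearest to $(F(\beta;x+sz,x'))_{s,\beta}$. At least a $c_1$ fraction of the clauses are violated. For such a clause, the triple of words in $F$ has relative distance at least $1/24$ from every accepted triple. The input $w$ read from $T$ is therefore at distance at least $1/48$ either from that triple or from all accepted triples. So at least a $c_1/48$ fraction of all constraints fail.

Step 3 (bounded degree): Give each label $\xi$ private tables $F_\xi$ and $T_\xi$ on $X\times X'$, and let its constraints query these. The copies of $F$ should not depend on $C,\iota,\tau$, and those of $T$ should not depend on $\iota,\beta,\tau$. For each such coordinate and each map $\sigma$ from (F3), require equality of entries whose indices differ only by applying $\sigma$ to that coordinate. Satisfiability is preserved.

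Let $Q$ be the number of triples $(\xi,x,x')$, and suppose an assignment violates at most $\eta Q$ constraints. Along one label coordinate, every level set except a largest one has at most half of the elements. By (F3), the number of violated equalities there is at least $c_2$ times the number of entries outside that largest set. Thus resampling one of the three coordinates changes a random entry with probability $O(\eta)$. The same follows for resampling all three.

For each table, some fixed choice of its three coordinates therefore agrees with all but $O(\eta Q)$ entries. Each private entry occurs in $O(1)$ constraints. We obtain tables for Step 2 that violate $O(\eta Q)$ constraints. In the negative case this forces $\eta$ to be at least a positive constant.

Order the triples $(\xi,x,x')$ lexicographically. The constraints form $O(1)$ families indexed by such triples: the main family, and one equality family for each table, coordinate and map. In each family, the map from a constraint to any fixed one of its arguments is strictly increasing. Indeed, it either keeps $\xi$ and translates $(x,x')$, or applies an increasing map to one coordinate.

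Step 4 (the graph): For each table entry create a clique of its possible values. For each constraint create a clique of its satisfying tuples. Join each tuple to the values that contradict it. Let $a_0$ be the number of entries plus the number of constraints.

A satisfying assignment gives an independent set of size $a_0$. An independent set of size $a_0-\mu$ gives an assignment violating $O(\mu)$ constraints. The graph has $\Theta(Q)$ vertices and none is isolated, so the required gap follows.

The *kind* of a vertex is its table and value, or its family and tuple. There are $O(1)$ kinds. Order vertices by kind and then by index. By Step 3, the edges between any two kinds are covered by $O(1)$ strictly increasing partial maps. ■

### 4.2 Hardness without Penalization

**Theorem 2** *There are absolute constants $r$ and $\epsilon_0>0$ such that, for every fixed $0<p\le2$, the infimum of Equation (1) over real factors with $\lambda=0$ is NP-hard to approximate within $1+\epsilon_0$. This holds for polynomially bounded integer data with each column observed on one interval.*

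Proof: Let $G$ come from Lemma 3, and put $\nu=|V(G)|+|E(G)|-\alpha(G)$. We construct an instance whose infimum lies in $[\nu-1,\nu]$.

Step 1 (two orders): For each oriented edge $g$ create three elements $g^-,g^0,g^+$. Each vertex has a *left set*, containing $g^-$ for its outgoing edges and $g^+$ for its incoming edges. Each edge has two *right sets*, $\{g^-,g^0\}$ and $\{g^0,g^+\}$.

Call this family $\mathcal S$, and let $t$ be the number of elements. The intersection graph $G'$ of $\mathcal S$ is $G$ with every edge subdivided twice, and it has $t$ edges. A double subdivision raises the independence number by one. Hence $|\mathcal S|-\alpha(G')=\nu$.

For the *right order*, sort the edges by class and then by tail, and list $g^-,g^0,g^+$ for each. For the *left order*, list the left sets in vertex order, followed by the elements $g^0$ in their right order. Let $a(e),b(e)\in\{1,\dots,t\}$ be the left and right positions of an element $e$. Left sets are intervals in the left order, and right sets are intervals in the right order.

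Divide the elements into $D=2d_0+1$ types: the elements $g^-$ of each edge class, the elements $g^+$ of each edge class, and all elements $g^0$. Within a type the two orders agree. So for each type $k$ we can choose a strictly increasing real function $\varphi_k$ with $\varphi_k(a(e))=b(e)$ for all $e$ of that type. Set $r=D+2$.

Step 2 (the matrix): Arrange the rows in consecutive blocks

$$L_t,\dots,L_1,R_1,\dots,R_t.$$

Let $J_e$ consist of the blocks from $L_{a(e)}$ through $R_{b(e)}$. We create *items*, each owning one row and one column.

- Each element $e$ has $D+1$ *heavy* items, all with track $J_e$. For each type $k$ other than its own there is one item. Its row is in $L_{a(e)}$ if $\varphi_k(a(e))\ge b(e)$, and in $R_{b(e)}$ otherwise. For its own type there are two *twins*, one with its row in each of these blocks.
- Each set has one *light* item. For a left set occupying positions $[a,a']$, the row is in $L_a$ and the track runs from $L_{a'}$ through $R_t$. For a right set occupying $[b,b']$, the row is in $R_b$ and the track runs from $L_t$ through $R_{b'}$.

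Put $Y_{xx}=H$ for heavy items and $Y_{xx}=1$ for light items. All other observed entries are zero. The integer $H$ is chosen in Step 4.

Step 3 (upper bound): Choose $\alpha(G')$ pairwise disjoint sets. We assign colors from $1,\dots,D,\mathsf L,\mathsf R$.

Chosen left sets receive $\mathsf L$, and chosen right sets receive $\mathsf R$. If $e$ lies in no chosen left set, its left twin receives $\mathsf L$. Otherwise it lies in no chosen right set, and its right twin receives $\mathsf R$. Every remaining heavy item receives the type for which it was created.

An item of color $k\le D$ has *height* $\varphi_k(a)$ if its row is in $L_a$, and height $b$ if its row is in $R_b$. For colors $\mathsf L$ and $\mathsf R$, the height is the index of the block containing its row. Writing $h$ for height, we claim that distinct items $x,y$ of one color satisfy

$$\text{row }x\text{ lies in track }y\quad\Longrightarrow\quad h(x)<h(y).\tag{8}$$

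For color $k\le D$, each element has exactly one item of that color. If $y$ belongs to $e$, then $h(y)=\max\{\varphi_k(a(e)),b(e)\}$. The row of $x$ lies strictly between the two end blocks of $J_e$, so its height is smaller.

The items of color $\mathsf L$ correspond to disjoint intervals of left positions. Each has its row at the smallest position of its interval, and its track extends left to the largest. This gives Equation (8) for $\mathsf L$, and the case $\mathsf R$ is symmetric.

Let $\mathbf e_c$ be the unit vector of color $c$. For an item $x$ of that color, put

$$u_x=Y_{xx}\eta^{-h(x)}\mathbf e_c,\qquad v_x=\eta^{h(x)}\mathbf e_c.$$

Give uncolored items zero vectors. Colored diagonal entries are fitted exactly. By Equation (8), every observed off-diagonal prediction tends to zero as $\eta\downarrow0$. Each unchosen set costs one, so the infimum is at most $\nu$.

Step 4 (lower bound): Let $Z=UV^T$ have loss at most $|\mathcal S|$. Every observed residual then has absolute value at most $E=|\mathcal S|^{1/p}$.

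Suppose $e$ lies in the two sets $S,S'$. Consider their light items and the $r-1$ heavy items of $e$. All their rows lie in $J_e$, and all their tracks contain $J_e$. They therefore index a fully observed singular submatrix

$$\begin{pmatrix}P&B_1\\B_2&Z_0\end{pmatrix}$$

of $Z$ of order $r+1$, where $Z_0$ is the $2\times2$ light block.

The entries of $P-HI$, $B_1$, $B_2$ and $Z_0$ are $O(E)$. Take $H=\lceil CtE^3\rceil$ for a sufficiently large constant $C$. Then $\|P^{-1}\|=O(1/H)$, and $Z_0-B_2P^{-1}B_1$ is singular. It follows that $|\det Z_0|=O(E^3/H)\le1/(2t)$.

Put $x_S=\min\{1,|Z_{SS}|\}$. Since $p\le2$, we have $|1-Z_{SS}|^p\ge(1-x_S)^2$ and

$$|Z_{SS'}|^p+|Z_{S'S}|^p\ge2\min\{1,|Z_{SS'}Z_{S'S}|\}\ge2x_Sx_{S'}-1/t.$$

Different edges of $G'$ use different entries. The theorem of Motzkin and Straus (1965) states that, for $x\ge0$ with sum $\sigma$,

$$\sum_Sx_S^2+2\sum_{SS'\in E(G')}x_Sx_{S'}\ge\frac{\sigma^2}{\alpha(G')}.$$

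The loss is thus at least $|\mathcal S|-2\sigma+\sigma^2/\alpha(G')-1\ge|\mathcal S|-\alpha(G')-1=\nu-1$.

Finally, $\nu\le(1+d_0)|V(G)|$, while the two cases of Lemma 3 change $\nu$ by at least $c_0|V(G)|$. For large graphs this proves the theorem with $\epsilon_0=c_0/(2+2d_0)$. ■

**Remark (penalizing one factor):** Suppose only $\lambda\|V\|_q^q$ is added, with $q>0$ and $U$ unrestricted. The scaling $(U/\eta,\eta V)$ removes this term as $\eta\downarrow0$. Theorem 2 therefore applies to that formulation for every $\lambda\ge0$.

### 4.3 Quasi-polynomial Time Is Necessary for Lists

We use the following consequence of the Exponential Time Hypothesis: 3-colorability of graphs on $h$ vertices cannot be decided in time $2^{o(h)}$ (Impagliazzo et al., 2001).

**Theorem 3** *Under this hypothesis, no algorithm approximates Equation (2) within a factor of two in time $N^{o(\log N/\log\log N)}$. This holds for integer lists in dimension seven, $\pi(u,v)=\langle u,v\rangle$, $\rho(t)=\min\{t^2,1\}$, and $f_i=g_j=0$.*

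Proof: Divide the vertices of a graph into $k=\lceil\sqrt{h/\log h}\rceil$ nearly equal groups. Number the proper colorings of each group by integers up to $3^{\lceil h/k\rceil}$.

Cell $(a,b)$ of a $k\times k$ grid *allows* the pairs $(\xi,\xi')$ of compatible colorings of groups $a$ and $b$. For $a=b$ we require $\xi=\xi'$. We may assume that every cell allows some pair. The graph is 3-colorable exactly when allowed pairs can be chosen with first entries constant along grid rows and second entries constant along grid columns.

Traverse the grid row by row in alternating directions. Each cell will be a block of consecutive frames, and all data are zero. Put $\Lambda=9k^2$.

Consider grid rows $a,a+1$ and the $t$-th column from the turn between them, where $1\le t\le k$. Put $\Lambda^t$ frames in each of its two cells, and add $\Lambda^{k-t}$ tracks running from the first cell through the second. For even $a$, their candidates are

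$$u=(1,\xi,\xi',1,\xi',0,0),\qquad v=(0,0,0,-\zeta,1,0,0),$$

where $(\xi,\xi')$ is allowed in the cell and $\zeta$ is any coloring number. For odd $a$, exchange coordinates $4,5$ with coordinates $6,7$ in both vectors.

Cover each grid row by $\Lambda^k$ tracks with candidates $(-\zeta,1,0,0,0,0,0)$. Cover each cell by $\Lambda^k$ tracks with candidates $(-\zeta,0,1,0,0,0,0)$. The loss counts the nonzero observed inner products.

Given a 3-coloring, use the corresponding candidates. A track at distance $t$ from a turn pays only on frames created for the same turn at smaller distances. Its bundle costs at most $2\Lambda^{k-t}\sum_{s<t}\Lambda^s\le4\Lambda^{k-1}$. The total is at most $4k^2\Lambda^{k-1}<\Lambda^k/2$.

Conversely, suppose the cost is less than $\Lambda^k$. The row and cell tracks force agreement of first entries within each grid row and of second entries within each cell. If vertically adjacent cells had different second entries, each of their $\Lambda^{k-t}$ tracks would pay at least $\Lambda^t$. Hence the graph is 3-colorable.

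The construction has $\log N=O(h/k+k\log k)=O(\sqrt{h\log h})$. The stated running time would therefore be $2^{o(h)}$. ■

## 5. Applications to Matrix Factorization and Bundle Adjustment

### 5.1 Penalized Factorization over the Reals

**Corollary 1** *Fix $p,q>0$. Suppose each column is observed on an interval, the data are integers of absolute value at most $B\ge2$, and $\lambda\ge1/B$. Then factors with $r$ columns and cost at most $1+\epsilon$ times the real minimum of Equation (1) can be found in deterministic time $\exp((r/\epsilon)^{O(1)}\log^4(mnB))$.*

Proof: If all data vanish, return zero factors. Otherwise, at some entry either the residual or the prediction has absolute value at least $1/2$. Thus

$$\min\psi\ge\min\{2^{-p},(2r)^{-q/2}/B\}.$$

A minimizer exists by coercivity. Comparison with zero factors bounds its entries by $b=(mnB^{p+1})^{1/q}$.

Round these entries toward zero to multiples of $1/g$. The penalization does not increase, and each prediction changes by at most $2rb/g$. On the relevant range, $|t|^p$ is Hölder continuous with exponent $\min\{p,1\}$ and a polynomially bounded constant. Hence an integer $g=(mnrB/\epsilon)^{O(1)}$ makes the increase in cost at most $(\epsilon/3)\min\psi$.

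Use the grid vectors in $[-b,b]^r$ as lists, so that $\log N=O(r\log(mnrB/\epsilon))$. Apply Theorem 1 with accuracy $\epsilon/3$ and $\gamma=\max\{p,1\}$. ■

### 5.2 Perspective Cameras

For a $3\times4$ camera matrix $P$ with rows $P_1,P_2,P_3$ and a homogeneous point $X$, let

$$\pi(P,X)=\Big(\frac{P_1X}{P_3X},\frac{P_2X}{P_3X}\Big).$$

With the Euclidean norm, Equation (2) is then robust bundle adjustment. Calibration constraints can be imposed through the lists.

**Corollary 2** *Assume (A1) and interval tracks. Let $N\ge16$ bound $m,n$, the list sizes, and the numerators and denominators of the rational camera entries. Suppose that for each $j$ there is $z_j>0$ with*

$$z_j\le P_3X\le\beta z_j\qquad(i\in I_j,\ P\in\mathcal U_i,\ X\in\mathcal V_j).$$

*Then the optimum over the lists can be approximated within $1+\epsilon$ in time $\exp((2\beta/\epsilon)^{O(1)}\log^4N)$.*

Proof: For $l=1,2$,

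$$\pi(P,X)_l-\pi(P,X')_l=\frac{\langle P_l\otimes P_3,\ X\otimes X'-X'\otimes X\rangle}{(P_3X)(P_3X')}.$$

Let $A(P)$ have rows $P_l\otimes P_3$, and take $x=(X\otimes X'-X'\otimes X)/(\beta z_j)^2$. Then (A2) holds with $d=16$ and $\kappa=\sqrt2\,\beta^2$, and (A3) holds with $N^2$ in place of $N$. Apply Theorem 1. ■

## 6. Discussions and Conclusion

Unless NP has quasi-polynomial algorithms, penalization changes the approximability of factorization on tracks. For polynomially bounded integer data, an inverse-polynomial weight on both factors permits a quasi-polynomial approximation scheme at every fixed rank. With weight zero and $0<p\le2$, no such scheme exists at some fixed rank.

These are complexity results. Algorithm 1 is too slow for practical reconstruction, and we report no experiments.

Two questions remain open. First, Theorem 3 uses a truncated loss and lists, so it does not exclude a polynomial-time scheme for Equation (1) with inverse-polynomial $\lambda$. Second, the rank in Theorem 2 is a large constant. We do not know whether the same hardness holds at ranks three and four, which are the ranks used for rigid scenes.

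## References

P. Anderson, A. Bakshi, and S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

J. Bourgain and A. Yehudayoff. Expansion in $SL_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.*, 2013.

V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

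A. M. Buchanan and A. W. Fitzgibbon. Damped Newton algorithms for matrix factorization with missing data. *CVPR*, 2005.

X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. *COLT*, 2021.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.

I. Dinur and O. Reingold. Assignment testers: Towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 2006.

Z. Dvir and A. Wigderson. Monotone expanders: Constructions and applications. *Theory of Computing*, 2010.

A. Eriksson and A. van den Hengel. Efficient computation of robust low-rank matrix approximations in the presence of missing data using the $L_1$ norm. *CVPR*, 2010.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

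R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.

D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

C. Musco, C. Musco, and D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. *ITCS*, 2021.

C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.

I. Razenshteyn, Z. Song, and D. P. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

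C. Tomasi and T. Kanade. Shape and motion from image streams under orthography: A factorization method. *Int. J. Comput. Vision*, 1992.

K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

T. Wiberg. Computation of principal components when data are missing. *COMPSTAT*, 1976.

H. Zhou and Q. Cheng. Optimization transfer and projective scaling strategy for $l_p$ loss with convex penalizations. Manuscript.
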